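# Pricing All Crossings in the Set Partitioning Model for Shunting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Vehicle Positioning Problem (VPP) asks for a depot parking plan that causes as little shunting as possible. Borndörfer and Cardonha gave a set partitioning model for it and priced its columns in time $O(mn^4\beta)$, for $n$ vehicles and $m$ FIFO tracks of size $\beta$. Their theorem needs two simplifications: only first crossings are counted, and a column may serve a trip repeatedly. We study the model without either. Exact pricing then takes pseudo-polynomial time for up to three vehicle types and is strongly NP-hard for four. In pseudo-polynomial time, the LP relaxation can be solved exactly for three types, and within a factor $1+\varepsilon$ for any fixed number of types and any fixed $\varepsilon>0$. If vehicles have unit size, these times are polynomial, and a factor $O(\log\beta)$ is attainable in polynomial time for arbitrarily many types.

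## 1 Introduction

In the Vehicle Positioning Problem, vehicles of several types enter a depot, wait on tracks that operate as queues, and leave to serve timetabled trips. Two vehicles on one track *cross* if the later arrival has to leave first. The number of crossings measures the shunting effort and is to be minimized.

Winter and Zimmermann [21] treated the problem by quadratic assignment techniques. Three-index formulations are due to Gallo and Di Miele [11] and to Kroon, Lentink, and Schrijver [16]. Borndörfer and Cardonha [3] showed that the LP bound of the latter is zero whenever there is more than one track. In [4] they introduced a stronger set partitioning model $\mathbf X$, which Cardonha [5] developed into a branch-and-price method. Döring, Kursawe, Sander, and Skretas [10] review later work on depot parking.

The main theorem of [4] (Theorem 8 there) solves a pricing problem in time $O(mn^4\beta)$. It concerns a relaxation $\mathbf X''$ of $\mathbf X$ whose columns may repeat departures, and it counts only *first crossings*, that is, crossings of neighboring vehicles. The resulting bound can be smaller than the LP value of $\mathbf X$ by a factor $\lfloor\beta^2/4\rfloor$, already for two types (Proposition 1).

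This article gives pricing algorithms for $\mathbf X$ itself, with all crossings counted. Let $t$ be the number of types and $r\le\min\{n,\beta\}$ the largest number of vehicles that fit on a track.

- For $t\le3$, pricing can be done exactly in time $O(n^2r^2\beta)$ (Theorem 1). This is within the time that [4] needs for the simplified problem.
- For any $t$, it can be done within a factor $1+\varepsilon$ on the crossings in time $n^2\beta(r+1)^{O(t/\varepsilon)}$ (Theorem 2).
- For unit sizes, it can be done within a factor $O(\log\beta)$ on the crossings in polynomial time, with $t$ part of the input (Theorem 3).

Each factor carries over to the LP relaxation. Exact pricing is strongly NP-hard for $t=4$ (Theorem 4), so the first result covers as many types as possible unless P = NP. First crossings turn out to be the harder objective for $\mathbf X$: with unit sizes and $t$ part of the input, their LP value is NP-hard to approximate within $\beta^{1-\delta}$ (Theorem 5).

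The closest algorithmic work outside depot planning is on string correction by swaps and deletions. Wagner [19] proved that problem NP-complete. Meister [17] and Barbay and Pérez-Lantero [2] solved it for every fixed alphabet, the latter by a left-to-right scan with letter counters that resembles our sweep. There, one of the two strings is used completely. In pricing, both are thinned out, and every position has its own price.

## 2 The Vehicle Positioning Problem

We use the single-period setting of [4]. There are *arrivals* $\mathcal A=\{a_1<\dots<a_n\}$, *departures* $\mathcal D=\{d_1<\dots<d_n\}$, and $m\le n$ tracks of integer size $\beta$. Every element of $\mathcal A\cup\mathcal D$ has one of $t$ *types*. Every arrival $a$ has a positive integer *size* $l(a)\le\beta$.

A *configuration* $q$ is a set of disjoint pairs $(a,d)\in\mathcal A\times\mathcal D$, each joining elements of equal type, whose arrivals have total size at most $\beta$. Pairs $(a,d)$ and $(a',d')$ with $a<a'$ *cross* if $d>d'$. This is a *first crossing* if no arrival of $q$ lies between $a$ and $a'$. We write $c(q)$ and $f(q)$ for the numbers of crossings and of first crossings. The VPP asks for $m$ configurations, possibly empty, that cover every element exactly once and have the fewest crossings.

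A *selection* is a set $S\subseteq\mathcal A\cup\mathcal D$ that contains equally many arrivals and departures of each type. It is a *$k$-selection* if it has $k$ arrivals. Its *ordered pairing* joins the $i$-th arrival of each type in $S$ to the $i$-th departure of that type in $S$. Let $K(S)$ be the number of crossings of this pairing.

The types of the arrivals and departures of $S$ spell two words $u$ and $v$. They are *balanced*, meaning that every letter occurs equally often in both. We also write $K(u,v)$ for $K(S)$. A pair has *ranks* $(i,j)$ in a pairing if it joins the $i$-th arrival of that pairing to its $j$-th departure.

Both parts of the next lemma are known. The second is due to Diaconis and Graham [9].

**Lemma 1.** *(i) Every type-preserving pairing of all elements of a selection $S$ has at least $K(S)$ crossings.*

*(ii) In every pairing $q$, the sum of $|i-j|$ over the ranks $(i,j)$ of its pairs is at most $2c(q)$.*

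*Proof.* (i) If two pairs of the same type cross, exchange their departures. This transposes an inverted pair of entries in a permutation, which lowers the number of inversions. The process ends with the ordered pairing.

(ii) A pair with ranks $(i,j)$ crosses at least $|i-j|$ others. ☐

## 3 The Set Partitioning Model

Since the tracks are identical, the LP relaxation of model $\mathbf X$ of [4] can be written as

$$
\begin{array}{lll}
\min & \sum_q c(q)\,x_q\\
& \sum_{q\text{ covers }e}x_q=1 & \forall e\in\mathcal A\cup\mathcal D\\
& \sum_q x_q=m\\
& x\ge0,
\end{array}
$$

where $q$ ranges over all configurations. We assume that it is feasible and denote its value by $V$. Let $V_f$ be the value with $f$ in place of $c$.

Model $\mathbf X''$ also uses $f$. It admits additional columns in which departures repeat, and it requires each departure to be covered at least once. Its LP value $V''$ therefore satisfies $V''\le V_f\le V$.

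**Proposition 1.** *For all $m\ge1$ and $\beta\ge2$ there is an instance with two types and unit sizes in which $V''\le1$, while $V$ and the integer optimum both equal $\lfloor\beta^2/4\rfloor$.*

*Proof.* Put $n=m\beta$ and $k=\lfloor\beta/2\rfloor$. Let the arrivals spell $x^ky^{n-k}$ and the departures $y^{n-k}x^k$. A feasible LP solution uses only configurations with $\beta$ pairs. One with $p\le k$ pairs of type $x$ has at least $p(\beta-p)\ge p(\beta-k)$ crossings. Summing gives $V\ge k(\beta-k)$. Putting all vehicles of type $x$ on one track and using ordered pairings attains this value, with a single first crossing. ☐

The dual LP maximizes $w(\mathcal A\cup\mathcal D)+m\pi$ subject to $w(q)+\pi\le c(q)$ for all $q$. Here $w$ assigns a rational *price* to every element, and $w(q)$ is the total price of the elements of $q$.

For $\rho\ge1$, a *$\rho$-pricing algorithm* receives $w$ and returns a configuration $\hat q$ with

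$$c(\hat q)-w(\hat q)\le\rho\,c(q)-w(q)\qquad\text{for all configurations }q.$$

Exact pricing is the case $\rho=1$. The factor applies only to the crossings, as in the Lagrangian guarantees of Jain and Vazirani [15]. The passage to the LP is a standard use of approximate separation, see Carr and Vempala [6].

**Proposition 2.** *Given a $\rho$-pricing algorithm, with $\rho$ rational, a feasible LP solution of value at most $\rho V$ can be found with polynomially many calls and polynomial additional time.*

*Proof.* The ellipsoid method decides in oracle-polynomial time whether a polyhedron is empty, given a separation oracle and a bound on the encoding length of its inequalities [13, Theorem 6.4.1]. Apply it to the dual constraints together with $w(\mathcal A\cup\mathcal D)+m\pi\ge\gamma$. Answer a query $(w,\pi)$ by this last inequality or by the constraint of $\hat q$, if one of them is violated.

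If neither is violated, then $\pi\le\rho c(q)-w(q)$ for all $q$. Thus $(w,\pi)/\rho$ is dual feasible, and we stop, knowing that $\gamma\le\rho V$. The same conclusion holds if the method finds the polyhedron nonempty.

Otherwise it reports emptiness. Its run is also valid for the polyhedron defined by the returned inequalities alone, which is therefore empty too. By duality, the LP restricted to the returned columns is feasible and has value below $\gamma$.

Since $c(q)\le n|q|$, we have $0\le V\le n^2$. Bisection on $\gamma$ yields a restricted LP of polynomial size and value $V'<\rho V+2^{-p}$, for any polynomially bounded $p$. The denominators of $V$ and $V'$ are at most $(2n+1)!$, so a suitable $p$ gives $V'\le\rho V$. ☐

In particular, $V'/\rho$ is a lower bound on the number of crossings, and it lies between $V/\rho$ and $V$.

## 4 Column Generation

Running times in this section count arithmetic operations.

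### 4.1 Pricing First Crossings

We first record that the recursion of [4] for $\mathbf X''$ can be evaluated faster. The device is routine, and we claim no priority for it.

**Proposition 3.** *The pricing problem of $\mathbf X''$ can be solved in time $O(n^2\beta)$.*

*Proof.* As in the recursion of [4], a column is a sequence of pairs with increasing arrivals in which consecutive departures differ. Let $F(a,d,b)$ be the least value of $f-w$ over columns of size $b$ that end with $(a,d)$, or $\infty$ if there is none. Put $G(a,d,b)=\min_{a'<a}F(a',d,b)$. For $a$ and $d$ of equal type we have $F(a,d,l(a))=-w(a)-w(d)$ and, for $b>0$,

$$F(a,d,b+l(a))=-w(a)-w(d)+\min\Big\{\min_{d'<d}G(a,d',b),\ 1+\min_{d'>d}G(a,d',b)\Big\}.$$

Each entry of $G$ is obtained from the preceding arrival in constant time. For fixed $a$ and $b$, two passes over $\mathcal D$ give all prefix and suffix minima. One run serves all tracks. ☐

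### 4.2 Pricing Crossings with Three Types

A *sweep* reads two words $u$ and $v$ from left to right, one letter at a time, in some interleaving. A letter *waits* if it has been read and its partner in the ordered pairing has not. Let $P$ and $Q$ be the words of waiting letters from $u$ and from $v$.

Suppose a letter $x$ is read from $u$.

- If $x$ does not occur in $Q$, it is appended to $P$ at no charge.
- Otherwise its partner is the first $x$ in $Q$. We delete the partner and charge $|P|$ plus the number of letters preceding it in $Q$.

Letters from $v$ are treated symmetrically. At the end, $P$ and $Q$ are both empty exactly if $u$ and $v$ are balanced.

**Lemma 2.** *Every sweep of balanced words $u,v$ is charged $K(u,v)$ in total.*

*Proof.* Suppose that a pair $(a,d)$ is completed by reading $a$, and consider a pair $(a',d')$ that is completed later. If $a'$ is waiting, then $a'<a$ and $d'>d$, so the pairs cross. If $d'$ is waiting, then $a'>a$, so they cross exactly if $d'<d$. If neither has been read, they do not cross. Completion by reading $d$ is symmetric. Every crossing is thus charged once, when the first of its two pairs is completed. ☐

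A *reader* is a connected finite digraph with a distinguished start state. Each arc has a cost and reads a specified letter from $u$, a specified letter from $v$, or one from each. A walk from the start state back to it is *accepting*.

**Lemma 3.** *Suppose that a reader with $E\ge1$ arcs has the following properties.*

*(i) Every accepting walk reads balanced words $u,v$ and costs at least $K(u,v)$.*

*(ii) Any balanced words $u,v$ of length at most $r$ are read by an accepting walk of cost at most $\rho K(u,v)$.*

*Then $\rho$-pricing can be done in time $O(n^2\beta E)$.*

*Proof.* Form an acyclic digraph on the tuples $(i,j,b,z)$, where $0\le i,j\le n$, $0\le b\le\beta$, and $z$ is a state. Arcs of cost zero increase $i$ or $j$ by one, and so skip an element.

An arc of the reader may be followed if its letters agree with the types of $a_{i+1}$, of $d_{j+1}$, or of both, as appropriate. It advances the corresponding indices and adds the size of the arrival read, if any, to $b$. Its cost is reduced by the prices of the elements read.

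Let $z_0$ be the start state, and compute a shortest path from $(0,0,0,z_0)$ to a node $(n,n,b,z_0)$. By (i), it reads a selection $S$ that fits on a track, and its length is at least $K(S)-w(S)$. By (ii) and Lemma 1(i), its length is at most $\rho c(q)-w(q)$ for every configuration $q$. Return the ordered pairing of $S$. ☐

There are exponentially many possible waiting words. With three types, however, the sweep can be steered so that neither word ever contains two different letters.

**Theorem 1.** *For $t\le3$, the pricing problem of $\mathbf X$, with all crossings counted, can be solved exactly in time $O(n^2r^2\beta)$.*

*Proof.* The states are the pairs $(P,Q)=(x^p,z^{p'})$ with $0\le p,p'\le r$ and no letter common to $P$ and $Q$. In the start state both words are empty. There is an arc for every single step of a sweep that leads from a state to a state, with the charge as its cost.

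For every letter $y$ that occurs in neither word, there is also a loop that reads $y$ from $u$ and then $y$ from $v$. Its cost is the charge $|P|+|Q|$ of these two steps. This reader has $O(r^2)$ arcs. Its walks are sweeps, so accepting walks cost exactly $K(u,v)$ by Lemma 2.

It remains to show that the reader can always continue on balanced words of length at most $r$. If one word is exhausted, the next letter of the other has a waiting partner and can be read.

Otherwise, the next letter of $u$ can be read unless $P$ is nonempty and that letter occurs in neither $P$ nor $Q$. The symmetric statement holds for $v$. If both steps are blocked, then $P$ and $Q$ are nonempty and use two different letters. Both next letters must then equal the third letter, and the loop applies. Lemma 3 completes the proof. ☐

### 4.3 Pricing Crossings with a Fixed Number of Types

With more types, we remember the order of the waiting letters only roughly. The method is similar to the merging of buckets in streaming histograms [8].

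**Theorem 2.** *For $0<\varepsilon\le1$, $(1+\varepsilon)$-pricing for $\mathbf X$, with all crossings counted, can be done in time $n^2\beta(r+1)^{O(t/\varepsilon)}$.*

*Proof.* Put $h=\lceil16/\varepsilon\rceil$. Read the $i$-th letter of $u$ at time $2i-1$ and the $j$-th letter of $v$ at time $2j$. List the waiting letters in the order of reading, each marked with the word it comes from. We divide this list into at most $h$ consecutive *buckets* and store only the multiset of each bucket.

A letter that starts to wait opens a new last bucket. If this creates $h+1$ buckets, we merge the two neighbors of least total size, taking the first such pair in case of a tie. With $\Delta$ letters waiting, the merged bucket has size at most $2\Delta/h$.

If a letter of $u$ has a waiting partner, that partner lies in the first bucket containing its type. We delete it and charge $|P|$ plus the number of other letters of $Q$ in this bucket and all earlier ones. Letters of $v$ are treated symmetrically. Empty buckets are dropped.

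A state consists of the parity of the time and $2th$ counts between $0$ and $r$. The reader can therefore be built in time $(r+1)^{O(t/\varepsilon)}$. Each charge is at least the true one, and exceeds it by at most the number of other letters in the partner's bucket. In particular, property (i) of Lemma 3 holds.

For property (ii), associate with each pair $e$ of the ordered pairing the time interval between the readings of its two letters. Let $N(e)$ be the number of other pairs whose intervals meet it.

Suppose that the waiting letter of $e$ is not alone in its bucket when it is deleted. The bucket last grew by a merge. At that moment the letter was waiting, so $\Delta\le N(e)+1$. The excess charge for $e$ is therefore at most

$$2(N(e)+1)/h-1\le 2N(e)/h .$$

Of two intervals that meet, one begins in the interior of the other. The interval of a pair with ranks $(i,j)$ has $|2i-1-2j|-1\le2|i-j|$ interior integer points, and at most one interval begins at each. By Lemma 1(ii), at most $4K(u,v)$ pairs of intervals meet. Hence $\sum_eN(e)\le8K(u,v)$, and the total excess is at most $16K(u,v)/h\le\varepsilon K(u,v)$. ☐

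### 4.4 Pricing Crossings with Arbitrarily Many Types

In this subsection all vehicles have unit size and $\beta\ge2$. We cut the two sequences into pieces, solve the pieces separately, and repair the union of their solutions.

The difficulty is that a pair destroyed by a cut can have an arbitrarily large price, which must be recovered in full. Its elements may meanwhile have been used in the solution of a piece. The following exchange property resolves such conflicts.

**Lemma 4.** *Let $T$ and $U$ be $k$-selections. The symmetric difference $T\triangle U$ can be partitioned into groups, each with at most two elements of $T$ and at most two of $U$, such that $T\triangle Z$ and $U\triangle Z$ are $k$-selections for every union $Z$ of groups.*

*Proof.* As long as possible, group an element of $T\setminus U$ with an element of $U\setminus T$ of the same type, both being arrivals or both departures.

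Let $\eta_x$ be the number of arrivals of type $x$ in $T$ minus that in $U$. The difference for departures is the same. Thus $|\eta_x|$ arrivals and $|\eta_x|$ departures of type $x$ remain ungrouped. They lie in $T$ if $\eta_x>0$ and in $U$ if $\eta_x<0$.

Since $\sum_x\eta_x=0$, the remaining elements split into groups consisting of an arrival and a departure of one type from $T$, and an arrival and a departure of another type from $U$. Exchanging any group preserves the balance of every type and the number of arrivals. ☐

A *box* consists of an interval of $\mathcal A$ and an interval of $\mathcal D$. A *division* of a box splits both intervals into six consecutive, possibly empty, intervals. The $i$-th parts form the box $B_i$. Pairs inside different boxes of a division do not cross.

**Lemma 5.** *Let $s$ be a positive integer, and let $q$ be a configuration in a box $B$ with $|q|\le5s$. There is a division of $B$ such that each $B_i$ contains at most $s$ pairs of $q$, and at most $2c(q)/s$ pairs of $q$ are contained in no $B_i$.*

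*Proof.* We use the shifting technique [14]. Let cut $p$ split the intervals just after the $p$-th arrival and the $p$-th departure of $q$, or at their ends if $p\ge|q|$. A pair with ranks $(i,j)$ is separated by $|i-j|$ cuts. By Lemma 1(ii), there is an $o\in\{1,\dots,s\}$ such that the five cuts $o,o+s,\dots,o+4s$ together separate at most $2c(q)/s$ pairs. These cuts define the division. ☐

**Theorem 3.** *If vehicles have unit size and $\beta\ge2$, then $\rho$-pricing for $\mathbf X$, with all crossings counted, can be done in polynomial time for $\rho=250\lceil\log_5\beta\rceil$. The number of types is part of the input.*

*Proof.* For every level $\lambda=0,\dots,\lceil\log_5\beta\rceil$, every box $B$, and every $0\le k\le\min\{5^\lambda,r\}$ such that $B$ contains a $k$-selection, we compute one $k$-selection $T_\lambda(B,k)$ in $B$.

*The algorithm.* At level $0$, take a $k$-selection of maximum price. At level $\lambda\ge1$, enumerate all divisions $B_1,\dots,B_6$ of $B$ and all $k_1,\dots,k_6$ with sum at most $k$ for which the entries $T_i=T_{\lambda-1}(B_i,k_i)$ exist. Put

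$$T=T_1\cup\dots\cup T_6,\qquad j=k-(k_1+\dots+k_6).$$

The *candidate* $T^*$ for this choice is a $k$-selection in $B$ of maximum price subject to $|T\setminus T^*|\le4j$, if there is one. Let $T_\lambda(B,k)$ be a candidate that minimizes $K(T^*)-w(T^*)$.

A candidate is found by a dynamic program that scans the elements of $B$ type by type. It records the numbers of chosen arrivals, of chosen departures, and of omitted elements of $T$, and it requires the first two to agree after each type. There are $O(n^4)$ boxes, $O(n^{10})$ divisions of each, and $O(n^7)$ choices of $k,k_1,\dots,k_6$. The total time is polynomial.

*The invariant.* Let $S$ be any $k$-selection in $B$. Let $q$ be any configuration whose elements lie in $S$; it need not cover $S$. We claim that $\hat T=T_\lambda(B,k)$ exists and satisfies

$$K(\hat T)-w(\hat T)\le250\lambda\,c(q)+25\cdot5^\lambda\,(k-|q|)-w(S).\tag{1}$$

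At level $0$ this holds because $K(\hat T)=0$ and $w(\hat T)\ge w(S)$.

Let $\lambda\ge1$, and take the division from Lemma 5 with $s=5^{\lambda-1}$. Let $q_i$ consist of the pairs of $q$ inside $B_i$, let $U_i$ be the set of their elements, and put $k_i=|q_i|$. By induction the entries $T_i$ exist, so the algorithm considers this choice. For it,

$$j\le k-|q|+2c(q)/5^{\lambda-1}.\tag{2}$$

Put $U=\bigcup_iU_i$ and $R=S\setminus U$. Then $R$ is a $j$-selection.

*The exchange.* Apply Lemma 4 to each pair $T_i,U_i$. Let $Z$ be the union of all groups that meet $R$. There are at most $|R|=2j$ such groups, so

$$|Z\cap T|\le4j,\qquad|Z\cap U|\le4j.$$

An element of $R\cap T$ lies in $T\setminus U$, and hence in $Z$. An element of $R\setminus T$ lies outside $T\cup U$, and hence outside $Z$. Thus $T\triangle Z$ is disjoint from $R$. It follows that $T'=(T\triangle Z)\cup R$ is a $k$-selection in $B$ with $|T\setminus T'|\le4j$. So the candidate $T^*$ exists, and $w(T^*)\ge w(T')$.

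Let $U_i'$ be the part of $U\triangle Z$ in $B_i$. It is a $k_i$-selection. Since $Z\subseteq T\triangle U$, we have $w(T\triangle Z)+w(U\triangle Z)=w(T)+w(U)$. Adding $w(R)$ gives

$$w(T^*)\ge w(T')=w(S)+\sum_i\big(w(T_i)-w(U_i')\big).\tag{3}$$

Let $q_i'$ consist of the pairs of $q_i$ that avoid $Z$. Its elements lie in $U_i'$. Moreover, $\sum_i(k_i-|q_i'|)\le|Z\cap U|\le4j$ and $\sum_ic(q_i')\le c(q)$. Apply the induction hypothesis to $U_i'$ and $q_i'$, and sum over $i$:

$$\sum_i\big(K(T_i)-w(T_i)+w(U_i')\big)\le250(\lambda-1)\,c(q)+20\cdot5^\lambda j.\tag{4}$$

*The cost of the repair.* The ordered pairings of the $T_i$ together have $k-j$ pairs and $\sum_iK(T_i)$ crossings. At least $k-5j$ of these pairs lie in $T^*$. The rest of $T^*$ is a selection, so it can be covered by at most $5j$ new pairs. Each of them crosses fewer than $k\le5^\lambda$ others. By Lemma 1(i),

$$K(T^*)\le\sum_iK(T_i)+5\cdot5^\lambda j.\tag{5}$$

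Combining (3), (4), and (5) yields

$$K(T^*)-w(T^*)\le250(\lambda-1)\,c(q)+25\cdot5^\lambda j-w(S).$$

Substituting (2) proves (1).

*The output.* Among the top-level entries for the box $(\mathcal A,\mathcal D)$, choose one that minimizes $K-w$, and return its ordered pairing. For any configuration $q$, inequality (1) with $k=|q|$ and $S$ the set of elements of $q$ gives the required guarantee. ☐

Theorems 1–3 and Proposition 2 give the following.

**Corollary 1.** *With all crossings counted, the LP relaxation of $\mathbf X$ can be solved*

*(i) exactly, in time polynomial in $n$ and $\beta$, if $t\le3$;*

*(ii) within a factor $1+\varepsilon$, in time polynomial in $n$ and $\beta$, if $t$ and $\varepsilon>0$ are fixed;*

*(iii) within a factor $O(\log\beta)$, in polynomial time for arbitrary $t$, if vehicles have unit size and $\beta\ge2$.*

For unit sizes we may assume $\beta\le n$, so (i) and (ii) are then polynomial as well.

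## 5 Complexity Results

### 5.1 Pricing Crossings with Four Types

We reduce from a variant of the planar spin glass problem with a field, which Barahona [1] proved NP-hard. Let $k\ge5$ be odd. A *wall* is a graph on $\{1,\dots,N\}$ in which every edge is either *short*, of the form $\{i,i+1\}$, or *long*, of the form $\{i,i+k\}$ with $i$ odd. Each vertex lies on at most one long edge.

**Lemma 6.** *It is NP-hard to minimize*

$$H(s)=\sum_{\text{edges }ij}J_{ij}s_is_j+\sum_ih_is_i\qquad\text{over }s\in\{\pm1\}^N,$$

*given $k$, a wall, integers $h_i$ with $|h_i|\le2$, and signs $J_{ij}=\pm1$ such that $J_{i,i+1}=(-1)^{i+1}$ on all short edges.*

*Proof.* Computing the independence number $\alpha(G)$ of a planar graph $G$ of maximum degree three is NP-hard [12]. The minimum of $\sum_{\text{edges }ij}\xi_i\xi_j-\sum_i\xi_i$ over binary vectors $\xi$ is $-\alpha(G)$. With $\xi_i=(1+s_i)/2$, four times this function equals

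$$\sum_{\text{edges }ij}s_is_j+\sum_i(\deg i-2)s_i$$

plus a constant.

A planar graph of maximum degree at most four has a subdivision that is a subgraph of a $\kappa\times\kappa$ grid of polynomial size, and such an embedding can be found in polynomial time [18]. Take one for $G$ with $\kappa\ge3$, and number the grid points row by row.

Replace each point $g$ by two vertices $2g$ and $2g+1$, and each used grid edge $\{g,g'\}$ with $g<g'$ by $\{2g+1,2g'\}$. Join $2g$ to $2g+1$ if both have received an edge. The result is a wall with $k=2\kappa-1$ and $N=2\kappa^2+1$. As all degrees were at most three, it is a subdivision of $G$ together with isolated vertices.

Give the new vertices field $h_i=0$. On a path of length $p$ that replaces an edge $ij$, give one edge the sign $+1$ and all others the sign $-1$. Minimizing over the interior spins leaves $s_is_j-(p-1)$, so the minimum changes by a known constant.

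Finally, the short edges form a forest. Substituting $-s_i$ for $s_i$ at suitable vertices gives them the prescribed signs. ☐

**Theorem 4.** *The pricing problem of $\mathbf X$, with all crossings counted, is strongly NP-hard for four types and unit sizes.*

*Proof.* Take an instance from Lemma 6 and put $L=13N^2$. Two types are reserved for the odd vertices and two for the even vertices. We call the letters odd or even accordingly. If $x,y$ are the types for vertex $i$, its *arrival block* and *departure block* are

$$\underline x\;y\;\underline x\;x^Ly^L\qquad\text{and}\qquad\underline y\;x\;\underline y\;x^Ly^L .$$

Underlined elements are *optional*, and the others are *mandatory*. The first element of a block is its *head*, and the rest is its *tail*.

*The sequences.* List the arrival blocks in the order $1,\dots,N$. For every short edge $\{i,i+1\}$, interchange the tail of block $i$ and the head of block $i+1$.

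List the departure blocks by increasing key, where an odd vertex $i$ has key $i+k$ and an even vertex $i$ has key $i$. Ties occur only between $i$ and $i+k$ for odd $i$. Put the even block first if the two vertices are joined by an edge of sign $+1$, and the odd block first otherwise. For every long edge, interchange the tail of its first block and the head of its second block.

In each sequence the interchanges involve disjoint adjacent pieces. They preserve the order among the odd letters and the order among the even letters. Finally, append *forbidden* elements so that each type is equally frequent in both sequences, and set $\beta=n$.

The prices of the optional elements are defined below. Mandatory elements get price $W$ and forbidden ones price $-W$, where $W=n^2+1+\sum_{e\text{ optional}}|w(e)|$.

Call a selection *admissible* if it contains all mandatory and no forbidden elements. Call it *proper* if, in addition, it contains exactly one optional element of every block. Every such choice of optional elements does give a selection. By the choice of $W$, every minimizer of $K(S)-w(S)$ is admissible.

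For a proper selection, put $s_i=1$ if it contains the head of arrival block $i$, and $s_i=-1$ otherwise. Define $s_i'$ in the same way for departure block $i$.

Let $S$ be admissible, with words $u,v$. Write $K(S)=K_1(S)+K_2(S)$, where $K_1$ counts crossings between pairs of equal parity and $K_2$ counts the others.

*Crossings of equal parity.* If $S$ is proper, its ordered pairing joins arrival block $i$ to departure block $i$. Their first two selected letters appear in opposite orders exactly if $s_i=s_i'$. Hence

$$K_1(S)=\sum_i(1+s_is_i')/2.\tag{6}$$

If $S$ is not proper, let $i$ be the first vertex at which properness fails, and let $x,y$ be its types. Let $p_x,p_y$ count the letters $x,y$ in $u$ before the factor $x^Ly^L$ of block $i$, and define $p_x',p_y'$ likewise for $v$. The differences $p_x-p_x'$ and $p_y-p_y'$ lie in $\{-1,0,1\}$ and are not both zero.

Suppose that $p_y\ne p_y'$. At least $L-1$ pairs have both ends in the two factors $x^L$. Each is preceded by different numbers of letters $y$ in $u$ and in $v$, so it crosses a pair of type $y$. If instead $p_y=p_y'$, the two factors $y^L$ are paired with each other, and each of these pairs crosses a pair of type $x$. In both cases

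$$K_1(S)\ge L-1.\tag{7}$$

*Crossings of different parity.* Let $I(u)$ count the pairs of positions in $u$ at which an even letter precedes an odd letter, and define $I(v)$ likewise. Each crossing counted by $K_2$ contributes $+1$ or $-1$ to $I(v)-I(u)$, and nothing else contributes. Thus

$$K_2(S)\ge I(v)-I(u).$$

For proper $S$, equality holds. Indeed, if a letter of an even block $j$ precedes a letter of an odd block $i$ in $u$, then $j\le i+1<i+k$. So all of block $j$ precedes all of block $i$ in $v$, and no contribution is $-1$.

Sorting the counted pairs of positions by their number of optional elements gives

$$I(v)-I(u)=C_0+\gamma(S)+\Phi(S).$$

Here $C_0$ is a constant, and $\gamma(S)$ is a sum of integers $\gamma(e)$, with $|\gamma(e)|\le n$, over the optional elements $e$ of $S$. The term $\Phi(S)$ comes from pairs of two optional elements and satisfies $|\Phi(S)|\le N^2$.

Without the interchanges, $\Phi$ would be constant on proper selections. Consider an interchange whose first block has spin $\sigma$ and whose second block has spin $\tau$. It reverses one pair of optional elements, and the indicator that both are selected is $(1-\sigma)(1+\tau)/4$. This amount is added to $I$ if the first block is odd, and subtracted if it is even. By our choice of orders, every proper $S$ therefore satisfies

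$$\Phi(S)=C_1+\delta(S)+\frac14\sum_{ij\text{ short}}J_{ij}s_is_j+\frac14\sum_{ij\text{ long}}J_{ij}s_i's_j'.\tag{8}$$

In this formula the terms that are linear in the spins have been written as a weight $\delta$ on the optional elements. The head of a block receives the coefficient of its spin, and the other optional element receives the negative of that coefficient. Each block takes part in at most two interchanges, so $|\delta(e)|\le1/2$.

*The prices.* In the same way, write $\frac14\sum_ih_is_i$ as a weight $\eta(S)$ with $|\eta(e)|\le1/2$. For optional $e$, put

$$w(e)=\gamma(e)+\delta(e)-\eta(e).$$

There is then a constant $C$ such that every admissible $S$ satisfies

$$K(S)-w(S)\ge C+K_1(S)+\Phi(S)-\delta(S)+\eta(S),$$

with equality if $S$ is proper.

There are $4N$ optional elements, so $|\Phi(S)-\delta(S)+\eta(S)|\le N^2+4N$. By (6), proper selections have value at most $C+N^2+5N$. By (7), the other admissible selections have value at least $C+L-1-N^2-4N$, which is larger. Hence all minimizers are proper.

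By (6) and (8), four times the value of a proper selection is a constant plus

$$2\sum_is_is_i'+\sum_{ij\text{ short}}J_{ij}s_is_j+\sum_{ij\text{ long}}J_{ij}s_i's_j'+\sum_ih_is_i .$$

If $s_i'=s_i$, flipping $s_i'$ lowers the first term by $4$ and raises the third by at most $2$. So $s'=-s$ at every minimizer. For $s'=-s$ the expression equals $H(s)-2N$. An optimal configuration therefore yields a minimizer of $H$.

All prices are polynomially bounded multiples of $1/4$, so the hardness is strong. ☐

**Corollary 2.** *Unless P = NP, $(1+\varepsilon)$-pricing for four types cannot be done in time polynomial in the input length and $1/\varepsilon$, even for unit sizes.*

*Proof.* In the instances above, all values are multiples of $1/4$ and $c(q)\le n^2$. Pricing with $\varepsilon=1/(5n^2)$ is therefore exact. ☐

### 5.2 First Crossings without Repeated Departures

On a single track, minimizing first crossings means transforming one word into another by a permutation with the fewest descents. Conger and Viswanath [7] proved this NP-hard, already for four letters, by a reduction from a shuffle problem. Repeating such a reduction over disjoint alphabets produces a large gap.

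**Theorem 5.** *For every fixed $0<\delta<1$, it is NP-hard to approximate $V_f$ within a factor $\beta^{1-\delta}$. This holds for one track and unit sizes, with the number of types part of the input.*

*Proof.* Given nonempty words $u_1,\dots,u_k$ and $v$, it is NP-complete to decide whether $v$ can be partitioned into subsequences equal to $u_1,\dots,u_k$ [20]. We may assume that $u_1\cdots u_k$ and $v$ are balanced.

Take $N=|v|^{\lceil2/\delta\rceil}$ copies of the instance over disjoint alphabets, and indicate the copy by a superscript. Let the arrivals and the departures spell

$$\big(u_1^{(1)}\cdots u_1^{(N)}\big)\cdots\big(u_k^{(1)}\cdots u_k^{(N)}\big)\qquad\text{and}\qquad v^{(1)}\cdots v^{(N)}.$$

Put $m=1$ and $\beta=n=N|v|$. A feasible LP solution uses only configurations that cover every element, so $V_f$ is the least value of $f$ among these.

If the partition exists, use it in every copy. The departures then increase along each of the $k$ bracketed segments, and $V_f\le k-1$.

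If it does not exist, then in every covering configuration each copy $j$ has a first crossing inside some word $u_i^{(j)}$. Hence $V_f\ge N$.

Finally, $\beta^{1-\delta}(k-1)<N^{1-\delta}|v|^2\le N$. ☐

## 6 Conclusions

The set partitioning bound for the VPP can be computed or approximated with all crossings counted and without relaxing the columns. For unit sizes, polynomial time suffices for its exact value with three types, for a factor $1+\varepsilon$ with any fixed number of types, and for a factor $O(\log\beta)$ in general. Exact pricing becomes NP-hard at four types, and the logarithmic guarantee has no analogue for first crossings unless P = NP.

The approximation factors refer to the LP value, not to the integer optimum. The algorithms of Theorems 2 and 3 have large exponents, and we report no computations. We leave open whether a constant factor is attainable for arbitrarily many types, and whether computing $V$ itself is NP-hard for four types.
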